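\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}

\begin{document}

\begin{frontmatter}

\title{The reduction of compact qualitative games under separate continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the iterated elimination of strategies strictly dominated by pure strategies, in any order and for any ordinal number of rounds. Consider a qualitative game with finitely many players, compact strategy sets and lower sections which are open in each variable separately. We prove that the outcome is nonempty if every player has either acyclic preferences, or irreflexive convex preferences on a finite-dimensional convex set. If all preferences are irreflexive and have the transitivity property $T$, the maximal reduction is both nonempty and unique. Infinitely many players are allowed when the opponents of each player form finitely many groups and openness holds in each group. This extends a theorem of Patriche (2013). It also shows that the nonemptiness theorem of Dufwenberg and Stegeman (2002) holds for compact games with finitely many players and separately continuous payoffs, once transfinite elimination is admitted.
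\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

Since the work of Bernheim \cite{Bern} and Pearce \cite{Pearce}, the consequences of common knowledge of rationality have been described by procedures which discard strategies round after round. The simplest one is the iterated elimination of strictly dominated strategies (IESDS), whose outcome is called a maximal reduction. In an infinite game, this outcome can depend on the order of elimination, and it can be empty.

The first difficulty is now well understood. Dufwenberg and Stegeman \cite{DS} showed that a nonempty maximal reduction is unique if the strategy sets are compact and each payoff is upper semicontinuous in the player's own strategy. Following Milgrom and Roberts \cite{MR}, Chen, Long and Luo \cite{CLL} allowed discarded strategies to act as dominators, and obtained a transfinite procedure which is order independent in every game. Apt \cite{Apt} and Luo, Qian and Qu \cite{LQQ} gave general conditions for order independence, and Crescenzi \cite{Cre} characterized the games in which the two kinds of procedure agree. These results on the order of elimination allow the outcome to be empty.

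Less is known about the second difficulty. A Nash equilibrium is never eliminated, so existence theorems such as that of Reny \cite{Reny} give nonemptiness. Echenique and Friedenberg \cite{EF} argue in this way for mixed dominance in compact continuous games. Dufwenberg and Stegeman \cite[Theorem 1]{DS} proved that a compact game with jointly continuous payoffs has a unique maximal reduction, which is nonempty and compact. Patriche \cite[Theorem 14]{P1} carried this theorem over to qualitative games. She assumes compact strategy sets in Hausdorff topological vector spaces, and irreflexive, convex-valued preference correspondences whose lower sections are open in the product topology. She also assumes a transitivity condition, property $T$, relative to auxiliary correspondences with closed convex values. In both papers, joint continuity keeps the surviving sets compact, and this is why their intersection is nonempty. The companion paper \cite{P2} states nonemptiness without any continuity in the strategies of the opponents, but that statement has a counterexample (Remark \ref{rem:companion}).

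We prove that continuity in each variable separately is enough. Let the strategy sets be compact and the lower sections separately open (Definition \ref{def:sep}). Theorem \ref{th:nonempty} shows that every reduction is nonempty if each player has either acyclic preferences, or irreflexive convex preferences on a finite-dimensional convex set. The first alternative needs no linear structure, and the second needs no transitivity. Theorem \ref{th:main} gives a unique and nonempty maximal reduction for irreflexive preferences with property $T$. It contains Patriche's theorem, with all the convexity assumptions removed. For compact strategic games with finitely many players, it applies whenever each payoff is upper semicontinuous in the player's own strategy and separately continuous in the others. To our knowledge, nonemptiness is new even for two players with separately continuous payoffs.

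The earlier arguments do not reach this class. Its games may have no equilibrium, the surviving sets need not be compact, and the elimination can last for any infinite countable ordinal number of rounds. We use instead an auxiliary process, which discards the strategies dominated against a dense set of profiles and then takes closures. We show that this process never becomes empty, and that a dense part of its limit survives IESDS.

Section 2 fixes the topological notions and the model. Section 3 defines the reductions, gives examples which delimit the hypotheses, treats order independence, proves the main results and discusses maximal elements. Section 4 concludes.

\section{PRELIMINARIES AND NOTATIONS}

\subsection{TOPOLOGICAL PROPERTIES OF CORRESPONDENCES}

We write $\cl A$ for the closure and $\co A$ for the convex hull of a set $A$. Compact spaces are not assumed to be Hausdorff. Let $I$ be a nonempty set and let $G_i$, $i\in I$, be nonempty topological spaces. We put $X=\prod_{i\in I}G_i$ and $G_{-i}=\prod_{j\neq i}G_j$. Once $i$ is fixed, a point of $X$ is written $(x,z)$, with $x\in G_i$ and $z\in G_{-i}$.

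For each $i$, we fix a partition of $I\setminus\{i\}$ into \emph{finitely many} blocks. If $I$ is finite, we take the blocks to be singletons. A set $W\subseteq G_{-i}$ is \emph{separately open} if, for every block $J$, each section of $W$ obtained by fixing the coordinates outside $J$ is open in $\prod_{j\in J}G_j$. Open sets are separately open, and so are finite intersections of separately open sets.

\begin{definition}\label{def:sep}
A correspondence $P_i:X\to 2^{G_i}$ has \emph{open lower sections} if $P_i^{-1}(y)=\{(x,z):y\in P_i(x,z)\}$ is open in $X$ for every $y\in G_i$. It has \emph{separately open lower sections} if:
\begin{itemize}
\item[(S1)] $\{x\in G_i:y\in P_i(x,z)\}$ is open for all $y\in G_i$ and $z\in G_{-i}$;
\item[(S2)] $\{z\in G_{-i}:y\in P_i(x,z)\}$ is separately open for all $x,y\in G_i$.
\end{itemize}
\end{definition}

Open lower sections are separately open for every choice of the blocks. When $X$ is compact, the compactly open lower sections of \cite{P1} are the same as open lower sections.

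\begin{lemma}\label{lem:box}
Let $D_j\subseteq G_j$ for $j\neq i$. A separately open set $W\subseteq G_{-i}$ which meets $\prod_{j\neq i}\cl D_j$ also meets $\prod_{j\neq i}D_j$.
\end{lemma}

\begin{proof}
Let $z\in W\cap\prod_{j\neq i}\cl D_j$ and let $J$ be a block. The section of $W$ through $z$ is an open neighborhood of $(z_j)_{j\in J}$, and this point lies in the closure of $\prod_{j\in J}D_j$. So we can move the coordinates in $J$ into $\prod_{j\in J}D_j$ without leaving $W$. We do this for each of the finitely many blocks in turn.
\end{proof}

\subsection{QUALITATIVE GAMES}

A \emph{qualitative game} is a family $G=(G_i,P_i)_{i\in I}$, where $P_i:X\to2^{G_i}$ is the preference correspondence of player $i$. The game is \emph{compact} if every $G_i$ is compact. When the player is understood, we write
\[
y>_z x\qquad\text{for}\qquad y\in P_i(x,z).
\]

\begin{definition}
The correspondence $P_i$
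\begin{itemize}
\item[i)] is \emph{irreflexive} if $x>_z x$ never holds;
\item[ii)] is \emph{acyclic} if there are no $z\in G_{-i}$, $m\geq1$ and $x_1,\dots,x_m\in G_i$ such that $x_{k+1}>_z x_k$ for $k=1,\dots,m$, where $x_{m+1}=x_1$;
\item[iii)] has \emph{property $T$} (Patriche \cite{P1}) if $y>_z x$ implies $\cl P_i(y,z)\subseteq P_i(x,z)$.
\end{itemize}
\end{definition}

Property $T$ makes each relation $>_z$ transitive. Hence an irreflexive correspondence with property $T$ is acyclic.

\begin{remark}\label{rem:pair}
The general qualitative games of \cite{P1} carry correspondences $Q_i\supseteq P_i$ such that $y>_z x$ implies $Q_i(y,z)\subseteq P_i(x,z)$. In \cite[Theorem 14]{P1} the values of $Q_i$ are closed. Then $\cl P_i(y,z)\subseteq Q_i(y,z)$, so $P_i$ has property $T$.
\end{remark}

\begin{remark}\label{rem:payoff}
A strategic game $(G_i,u_i)_{i\in I}$ defines the irreflexive correspondences $P_i(x,z)=\{y:u_i(y,z)>u_i(x,z)\}$. If $u_i(\cdot,z)$ is upper semicontinuous for every $z$, the sets $\{w:u_i(w,z)\geq u_i(y,z)\}$ are closed, which gives both (S1) and property $T$. If $u_i(x,\cdot)$ is continuous in each block of variables for every $x$, then (S2) holds.
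\end{remark}

\section{GAME REDUCTION}

\subsection{DEFINITIONS}

A \emph{paring} of $G$ is a family $H=(H_i)_{i\in I}$ with $H_i\subseteq G_i$. It is \emph{nonempty} if every $H_i$ is nonempty, and \emph{empty} otherwise. Inclusions and intersections of parings are taken player by player, and $H_{-i}=\prod_{j\neq i}H_j$.

For $x,y\in G_i$, we write $y\succ_H x$ if $H_{-i}\neq\emptyset$ and $y>_z x$ for all $z\in H_{-i}$. We say that $x$ is \emph{dominated on $H$} if $y\succ_H x$ for some $y\in G_i$. Clearly,
\begin{equation}\label{eq:mono}
\text{if } y\succ_H x \text{ and } \emptyset\neq H'_{-i}\subseteq H_{-i}, \text{ then } y\succ_{H'}x.
\end{equation}

\begin{definition}\label{def:red}
Let $H$ and $H'$ be parings of $G$.
\begin{itemize}
\item[i)] We write $H\to H'$ if $H'\subseteq H$ and, for each $i$, every $x\in H_i\setminus H_i'$ is dominated on $H$. The step is \emph{fast} if it removes all the strategies dominated on $H$.
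\item[ii)] $H$ is a \emph{reduction} of $G$, written $G\to^*H$, if there are an ordinal $\tau$ and parings $(H^t)_{t\leq\tau}$ such that $H^0=G$, $H^t\to H^{t+1}$ for $t<\tau$, $H^t=\bigcap_{s<t}H^s$ for limit ordinals $t\leq\tau$, and $H^\tau=H$.
\item[iii)] A reduction $H$ is \emph{maximal} if there are no $i\in I$ and $x,y\in H_i$ with $y\succ_H x$.
\end{itemize}
\end{definition}

This definition is deliberately wide. It admits the sequences of length at most $\omega$ used in \cite{DS,P1}. It admits steps in which the dominator belongs to $H_i$, as in \cite{DS}, or to $H'_i$, as in Gilboa, Kalai and Zemel \cite{GKZ}, or only to $G_i$, as in \cite{CLL}. A statement about all reductions therefore covers each of these conventions.

We denote by $(R^t)$ the transfinite sequence in which every step is fast. It decreases, so it is eventually constant. Its final value $R^\infty$ is a maximal reduction, possibly empty.

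\begin{definition}
A paring $U$ is \emph{self-supporting} if it is nonempty and, for each $i$, no element of $U_i$ is dominated on $U$.
\end{definition}

The next lemma is the usual monotonicity argument; compare \cite{Apt,CLL}.

\begin{lemma}\label{lem:self}
A self-supporting paring is contained in every reduction.
\end{lemma}

\begin{proof}
Let $U$ be self-supporting and let $(H^t)$ be as in Definition \ref{def:red}. If $U\subseteq H^t$, then by \eqref{eq:mono} no strategy in $U$ is dominated on $H^t$, so $U\subseteq H^{t+1}$. The inclusion also passes to intersections, and the lemma follows by transfinite induction.
\end{proof}

\subsection{THE PROBLEM OF NONEMPTINESS AND ORDER INDEPENDENCE}

The first three examples are compact games with irreflexive preferences and property $T$, in which $R^\infty$ is empty. They show that we cannot omit (S2), (S1), or the finiteness of the number of blocks. In a symmetric two-player game, $u(x,z)$ denotes the payoff from playing $x$ against $z$.

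\begin{example}\label{ex:own}
Give $L=\{0,1,2,\dots\}$ the compact metrizable topology in which the positive integers are isolated and converge to $0$. Let $G_1=G_2=L$ and
\[
u(x,z)=\begin{cases}x&\text{if }x\leq z+1,\\0&\text{otherwise.}\end{cases}
\]
Each function $u(\cdot,z)$ is continuous, so (S1) and property $T$ hold. The strategy $t+1$ is better than $t$ against every $z\geq t$. By induction, $R^t_i\subseteq\{t,t+1,\dots\}$ for finite $t$, and $R^\omega$ is empty.
\end{example}

\begin{example}\label{ex:opp}
On the same spaces, let $P_i(x,z)=\{y:x<y\leq z+1\}$. The relations $>_z$ are transitive and the values of $P_i$ are finite, so property $T$ holds. The set $\{z:y>_z x\}$ is either $L$ or a set of isolated points, so (S2) holds. As before, $R^\omega$ is empty.
\end{example}

\begin{example}\label{ex:many}
Let $I=\mathbb N$. Let each $G_i$ be the compact ordinal space $[1,\omega_1]$ with the point $\omega_1$ renamed $0$, so that the strategies are the countable ordinals. For $z\in G_{-i}$, the ordinal $m(z)=\sup_n\min\{z_j:j\geq n,\ j\neq i\}$ is countable. Put $v(x,z)=x$ if $x\leq m(z)+1$ and $v(x,z)=0$ otherwise. Let $y>_z x$ mean $v(y,z)>v(x,z)$.

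The upper level sets of $v(\cdot,z)$ are closed, so (S1) and property $T$ hold. Changing one coordinate of $z$ does not change $m(z)$, so the sets in (S2) are open in each single coordinate. However, $t+1$ is better than $t$ whenever all $z_j\geq t$. Hence $R^t_i\subseteq\{x:x\geq t\}$ for every countable $t$, and $R^{\omega_1}$ is empty.
\end{example}

Uniqueness can fail without property $T$, even for transitive and convex preferences with open lower sections.

\begin{example}\label{ex:order}
Let player 2 have a single strategy and $P_2=\emptyset$. Let $G_1=[0,1]$ and $P_1(x,z)=\{y:x<y<1\}$. For each $a<1$, one step reduces $G_1$ to $\{a,1\}$, and this reduction is maximal.
\end{example}

Lipman \cite{Lip} observed that transfinitely many rounds of elimination may be needed in discontinuous games; see also \cite{CLL,DS}. This already happens with separately continuous payoffs.

\begin{example}\label{ex:long}
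Let $\gamma$ be an infinite countable ordinal and let $D=\{c\}\cup\{a_\alpha,b_\alpha:\alpha<\gamma\}$ be a discrete space of distinct points. Both players choose from its one-point compactification $D\cup\{\infty\}$. Fix a continuous function $w:D\cup\{\infty\}\to[0,1]$ which vanishes exactly at $\infty$, and put
\begin{gather*}
u(\infty,z)=0,\qquad u(c,z)=1,\qquad u(a_\alpha,z)=2\cdot\mathbf 1[z=b_\alpha],\\
u(b_\alpha,z)=u(a_\alpha,z)+w(b_\alpha)\,w(z)\,\mathbf 1\big[z\notin\{a_\beta:\beta<\alpha\}\big].
\end{gather*}
This function is separately continuous. The profiles $(c,c)$ and $(b_\alpha,b_\alpha)$ are Nash equilibria, so $c$ and $b_\alpha$ are never removed. The strategy $\infty$ is dominated by $c$. Against $b_\alpha$, only $b_\alpha$ is better than $a_\alpha$. Thus $a_\alpha$ becomes dominated exactly when the opponent has lost $\infty$ and all $a_\beta$ with $\beta<\alpha$. It follows that
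\[
R_i^{1+\alpha}=D\setminus\{a_\beta:\beta<\alpha\}\qquad(\alpha\leq\gamma).
\]
The fast sequence stops after exactly $\gamma$ rounds, and $R_i^\infty$ is not compact. No other sequence reaches $R^\infty$ sooner, since \eqref{eq:mono} gives $R^t\subseteq H^t$ by induction.
\end{example}

\subsection{CONDITIONS $C$ AND $D$}

Order independence rests on the existence of undominated dominators, an idea used in \cite{Apt,Cre,DS,LQQ}. The two parts of the next lemma correspond to the conditions $C(t)$ and $D(t)$ of \cite{Apt,P1}. The lemma is the qualitative form of the lemma of Dufwenberg and Stegeman \cite{DS}. In \cite[Theorems 6, 9 and 12]{P1} its conclusion is obtained under additional convexity and majorization assumptions.

\begin{lemma}\label{lem:CD}
Let $G_i$ be compact and let $P_i$ be irreflexive with property $T$. Suppose that $x\in G_i$ is dominated on a paring $H$. Then:
\begin{itemize}
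\item[(C)] there is $y^*\in G_i$ such that $y^*\succ_H x$ and $y^*$ is not dominated on $H$;
\item[(D)] if $H$ is a reduction, every such $y^*$ belongs to $H_i$.
\end{itemize}
\end{lemma}

\begin{proof}
The relation $\succ_H$ is a strict partial order on $G_i$, and $Y=\{y:y\succ_H x\}$ is nonempty. Let $C\subseteq Y$ be a nonempty chain without a greatest element. The closed sets $\cl\{c'\in C:c'\succ_H c\}$, $c\in C$, are nonempty and nested, so they have a common point $w$. Given $c\in C$, choose $c'\in C$ with $c'\succ_H c$. For every $z\in H_{-i}$, property $T$ gives
\[
w\in\cl\{c''\in C:c''\succ_H c'\}\subseteq\cl P_i(c',z)\subseteq P_i(c,z).
\]
Thus $w\succ_H c$, and $w$ is an upper bound of $C$ in $Y$. By Zorn's lemma, $Y$ has a maximal element $y^*$. Any dominator of $y^*$ would lie in $Y$ by transitivity, so (C) holds.

If $y^*$ were removed at a step $H^t\to H^{t+1}$ of a sequence leading to $H$, it would be dominated on $H$ by \eqref{eq:mono}. This proves (D).
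\end{proof}

\begin{proposition}\label{prop:unique}
Let $G$ be compact and let every $P_i$ be irreflexive with property $T$. If $G$ has a nonempty maximal reduction $M$, then $M$ is self-supporting and is the only maximal reduction. In particular, $M=R^\infty$.
\end{proposition}

\begin{proof}
If some $x\in M_i$ were dominated on $M$, Lemma \ref{lem:CD} would give a dominator in $M_i$, contrary to maximality. So $M$ is self-supporting. By Lemma \ref{lem:self}, any maximal reduction $M'$ contains $M$ and is therefore nonempty. Exchanging the roles of $M$ and $M'$ gives $M=M'$.
\end{proof}

\begin{remark}\label{rem:companion}
By Proposition \ref{prop:unique}, the games of Examples \ref{ex:own}--\ref{ex:many} have no nonempty maximal reduction. Theorem 10(b) of the arXiv version of \cite{P2} asserts that a nonempty maximal reduction exists in every compact game which is transfer upper continuous in own strategies and satisfies a compactness condition on upper contour sets (property K). Compact games with payoffs continuous in own strategies satisfy these hypotheses. Hence Example \ref{ex:own} contradicts that assertion as stated.
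\end{remark}

\subsection{THE MAIN RESULTS}

It remains to construct a self-supporting paring. For this purpose we introduce a weaker form of dominance.

\begin{definition}
Let $\emptyset\neq Z\subseteq G_{-i}$ and $x,y\in G_i$. We say that $y$ \emph{densely dominates} $x$ on $Z$, and write $y\gg_Z x$, if every separately open set which meets $Z$ contains a point $z\in Z$ with $y>_z x$.
\end{definition}

In particular, $y\gg_Z x$ implies that $y>_z x$ for at least one $z\in Z$. Unlike ordinary dominance, dense dominance can be lost when $Z$ shrinks. We must therefore keep track of all the stages of an elimination at once.

\begin{definition}
An \emph{exhaustion} for player $i$ consists of an ordinal $\theta$, a decreasing family $(Z_\alpha)_{\alpha\leq\theta}$ of nonempty subsets of $G_{-i}$, and maps $h:G_i\to[0,\theta]$ and $d:G_i\to G_i$ such that:
\begin{itemize}
\item[i)] $K_\alpha=\{x\in G_i:h(x)\geq\alpha\}$ is closed for every ordinal $\alpha$;
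\item[ii)] $d(x)\gg_{Z_{h(x)}}x$ for every $x\in G_i$.
\end{itemize}
\end{definition}

Here $h(x)$ is the stage at which $x$ is discarded, and $d(x)$ is its dominator. The next two lemmas exclude exhaustions. When $\theta=0$ and $Z_0$ is a single point, the first is the maximal element theorem of Bergstrom \cite{Berg} and Walker \cite{Walker}, and the second is the finite-dimensional case of the theorem of Fan \cite{Fan} and Browder \cite{Browder}.

\begin{lemma}\label{lem:acyclic}
Let $G_i$ be compact and let $P_i$ be acyclic with separately open lower sections. Then there is no exhaustion for player $i$.
\end{lemma}

\begin{proof}
Suppose that an exhaustion is given. For a correspondence $\Gamma:G_i\to2^{G_i}$, a \emph{$\Gamma$-cycle at $z$} is a list of pairs $(y_1,x_1),\dots,(y_m,x_m)$, $m\geq1$, such that
\[
x_k\in\Gamma(y_k)\quad\text{and}\quad y_{k+1}>_z x_k\qquad(k=1,\dots,m),
\]
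where $y_{m+1}=y_1$. We call $\Gamma$ \emph{safe on $Z$} if there is no $\Gamma$-cycle at any point of $Z$. By acyclicity, the identity $y\mapsto\{y\}$ is safe on $G_{-i}$. Since cycles are finite, the union of a chain of correspondences safe on $Z$ is safe on $Z$.

The sets $Z_\alpha$ decrease. By recursion and Zorn's lemma, we can therefore choose, for each $\alpha\leq\theta$, a correspondence $\Gamma_\alpha$ which contains the identity and all $\Gamma_\beta$ with $\beta<\alpha$, and which is maximal under inclusion among the correspondences safe on $Z_\alpha$.

\smallskip
1) \emph{The values of $\Gamma_\alpha$ are closed.}

Consider a cycle at $z\in Z_\alpha$ for the correspondence $y\mapsto\cl\Gamma_\alpha(y)$. By (S1), the set $\{x:y_{k+1}>_z x\}$ is an open neighborhood of $x_k$, so it contains a point $x_k'\in\Gamma_\alpha(y_k)$. The pairs $(y_k,x'_k)$ form a $\Gamma_\alpha$-cycle at $z$, which is impossible. Hence $y\mapsto\cl\Gamma_\alpha(y)$ is safe on $Z_\alpha$, and by maximality it equals $\Gamma_\alpha$.

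\smallskip
2) \emph{If $v\in\Gamma_\alpha(y)$ and $w\gg_{Z_\alpha}v$, then $\Gamma_\alpha(w)\subseteq\Gamma_\alpha(y)$.}

Put $\Gamma'(y)=\Gamma_\alpha(y)\cup\Gamma_\alpha(w)$, and let $\Gamma'$ agree with $\Gamma_\alpha$ at all other points. Suppose that $(y_k,x_k)_{k\leq m}$ is a $\Gamma'$-cycle at some $z\in Z_\alpha$. By (S2), the set
\[
W=\{z'\in G_{-i}:y_{k+1}>_{z'}x_k\text{ for }k=1,\dots,m\}
\]
is separately open. It contains $z$, so it contains a point $z'\in Z_\alpha$ with $w>_{z'}v$.

Whenever $x_k\notin\Gamma_\alpha(y_k)$, we have $y_k=y$ and $x_k\in\Gamma_\alpha(w)$. Replace each such pair $(y_k,x_k)$ by the two consecutive pairs $(y,v)$, $(w,x_k)$. The result is a $\Gamma_\alpha$-cycle at $z'$, which is impossible. So $\Gamma'$ is safe on $Z_\alpha$, and maximality gives $\Gamma'=\Gamma_\alpha$.

\smallskip
3) \emph{For all $\alpha\leq\theta$ and $y\in G_i$, the set $\Gamma_\alpha(y)$ meets $K_{\alpha+1}$.}

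We use induction on $\alpha$. Put $F(y)=\Gamma_\alpha(y)\cap K_\alpha$, which is closed by 1). If $\alpha=0$, then $y\in F(y)$. If $\alpha>0$, then
\[
F(y)=\bigcap_{\beta<\alpha}\big(\Gamma_\alpha(y)\cap K_{\beta+1}\big).
\]
The sets on the right are closed and nested. They are nonempty by the induction hypothesis, because $\Gamma_\beta(y)\subseteq\Gamma_\alpha(y)$. By compactness, $F(y)\neq\emptyset$ for every $y$.

Call a nonempty closed set $C\subseteq K_\alpha$ \emph{saturated} if $v\in C$ and $w\gg_{Z_\alpha}v$ imply $F(w)\subseteq C$. By 2), every set $F(y)$ is saturated. By compactness, the intersection of a chain of saturated sets is saturated. Hence a given $F(y)$ contains a minimal saturated set $C$.

Take $v\in C$ and suppose that $h(v)=\alpha$. Then $w=d(v)$ satisfies $w\gg_{Z_\alpha}v$, so $F(w)$ is a saturated subset of $C$. By minimality $F(w)=C$, and thus $v\in\Gamma_\alpha(w)$. But $w>_z v$ for some $z\in Z_\alpha$, so the single pair $(w,v)$ is a $\Gamma_\alpha$-cycle at $z$. This contradiction shows that $h(v)>\alpha$. Therefore $v\in\Gamma_\alpha(y)\cap K_{\alpha+1}$, which proves 3).

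\smallskip
For $\alpha=\theta$, assertion 3) contradicts $K_{\theta+1}=\emptyset$.
\end{proof}

The next proof uses the shifted grids of dimension theory (compare Ostrand \cite{Ostrand}). It also uses sequences in which each point is chosen in a neighborhood determined by its predecessors, a device suggested by the canonical resolution of Godement \cite{Godement}.

\begin{lemma}\label{lem:convex}
Let $G_i$ be a compact convex subset of $\mathbb R^n$. Suppose that $P_i$ has separately open lower sections and that $x\notin\co P_i(x,z)$ for all $(x,z)\in X$. Then there is no exhaustion for player $i$.
\end{lemma}

\begin{proof}
Suppose that an exhaustion is given. Neighborhoods and closures are taken in $G_i$.

\smallskip
1) We define \emph{admissible} sequences $s=(x_0,\dots,x_k)$ in $G_i$ by recursion on $k$. To each of them we attach a point $z(s)\in Z_{h(x_k)}$ such that $d(x_l)>_{z(s)}x_k$ for $l=0,\dots,k$. The set
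\[
N(s)=\{p\in G_i:h(p)\leq h(x_k)\text{ and }d(x_l)>_{z(s)}p\text{ for }l=0,\dots,k\}
\]
is then an open neighborhood of $x_k$, by (S1) and because $K_{h(x_k)+1}$ is closed.

Every sequence $(x_0)$ is admissible. The required point exists since $d(x_0)\gg_{Z_{h(x_0)}}x_0$. A longer sequence $(s,x)$ is admissible if $s=(x_0,\dots,x_k)$ is admissible and $x\in N(s)$. In that case, the set
\[
W=\{z\in G_{-i}:d(x_l)>_z x\text{ for }l=0,\dots,k\}
\]
is separately open and contains $z(s)\in Z_{h(x_k)}\subseteq Z_{h(x)}$. So $W$ contains a point $z\in Z_{h(x)}$ with $d(x)>_z x$, and we take this point as $z(s,x)$.

\smallskip
2) For $k=0,\dots,n$, we construct a finite set $A_k\subseteq G_i$ and an open cover $(V_k(a))_{a\in A_k}$ of $G_i$ with the following property.
\begin{itemize}
\item[$(*)$] If $a_l\in A_l$ for $l\leq k$ and $V_0(a_0)\cap\dots\cap V_k(a_k)\neq\emptyset$, then $s=(a_0,\dots,a_k)$ is admissible and $\cl V_k(a_k)\subseteq N(s)$.
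\end{itemize}
For $k=0$, choose for each $x$ an open neighborhood $V_0(x)$ with closure in $N(x)$, and take a finite subcover.

Suppose that the covers are defined up to $k$. For each $x\in G_i$, choose an open neighborhood $V_{k+1}(x)$ of $x$ such that:
\begin{itemize}
\item[i)] $V_{k+1}(x)\cap\cl V_k(a)=\emptyset$ whenever $a\in A_k$ and $x\notin\cl V_k(a)$;
\item[ii)] $\cl V_{k+1}(x)\subseteq N(s,x)$ whenever $s\in A_0\times\dots\times A_k$ and $(s,x)$ is admissible.
\end{itemize}
These are finitely many conditions, and a small enough ball satisfies them all. Let $A_{k+1}$ index a finite subcover.

To check $(*)$, suppose that $V_0(a_0),\dots,V_{k+1}(a_{k+1})$ have a common point. Then $s=(a_0,\dots,a_k)$ is admissible, and i) gives $a_{k+1}\in\cl V_k(a_k)\subseteq N(s)$. Hence $(s,a_{k+1})$ is admissible, and ii) gives the required inclusion.

\smallskip
3) By Lebesgue's covering lemma, there is $\delta>0$ such that each subset of $G_i$ of diameter at most $\delta\sqrt n$ lies in a member of each of the $n+1$ covers. For $k=0,\dots,n$, let $\mathcal E_k$ be the family of the pairwise disjoint open cubes
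\[
\delta\Big(m+\tfrac{k}{n+1}(1,\dots,1)+(0,1)^n\Big),\qquad m\in\mathbb Z^n,
\]
which meet $G_i$. A point of $G_i$ is missed by $\mathcal E_k$ only if one of its coordinates lies in $\delta(\mathbb Z+\frac{k}{n+1})$. Each of its $n$ coordinates does so for at most one $k$. Thus the finite family $\mathcal E=\mathcal E_0\cup\dots\cup\mathcal E_n$ covers $G_i$.

For $E\in\mathcal E_k$, choose $a(E)\in A_k$ with $E\cap G_i\subseteq V_k(a(E))$. Let $(\varphi_E)_{E\in\mathcal E}$ be a continuous partition of unity on $G_i$ subordinate to $\mathcal E$. By Brouwer's theorem, there is $p\in G_i$ such that
\[
p=\sum_{E\in\mathcal E}\varphi_E(p)\,d(a(E)).
\]
For each $k$, at most one cube $E\in\mathcal E_k$ contains $p$. If there is one, put $a_k=a(E)$. Otherwise, take any $a_k\in A_k$ with $p\in V_k(a_k)$. Then $p\in\co\{d(a_0),\dots,d(a_n)\}$, and $p\in V_k(a_k)$ for all $k$.

By $(*)$, the sequence $s=(a_0,\dots,a_n)$ is admissible and $p\in N(s)$. So $d(a_k)\in P_i(p,z(s))$ for all $k$. Therefore $p\in\co P_i(p,z(s))$, contrary to the hypothesis.
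\end{proof}

We can now prove the nonemptiness theorem. Different players may satisfy different alternatives in its hypothesis.

\begin{theorem}\label{th:nonempty}
Let $G=(G_i,P_i)_{i\in I}$ be a compact qualitative game in which every $P_i$ has separately open lower sections. Suppose that each player $i$ satisfies one of the following conditions:
\begin{itemize}
\item[(A)] $P_i$ is acyclic;
\item[(B)] $G_i$ is a convex subset of a Euclidean space, and $x\notin\co P_i(x,z)$ for all $(x,z)\in X$.
\end{itemize}
Then $G$ has a self-supporting paring, and every reduction of $G$ is nonempty.
\end{theorem}

\begin{proof}
1) We define a decreasing transfinite sequence of nonempty parings $K^\alpha$ with closed components. Put $K^0=G$. Given $K^\alpha$, let
\[
U_i^\alpha=\{x\in K_i^\alpha:\text{there is no }y\in G_i\text{ with }y\gg_{K^\alpha_{-i}}x\},
\qquad K_i^{\alpha+1}=\cl U_i^\alpha.
\]
At limit ordinals we take intersections, which are nonempty by compactness.

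We must check nonemptiness at successor ordinals. Suppose that $K^\alpha$ is nonempty for all $\alpha\leq\theta$, but $K_i^{\theta+1}=\emptyset$ for some $i$. For $x\in G_i$, the least ordinal $\alpha$ with $x\notin K_i^\alpha$ is a successor. Write it as $h(x)+1$, so that $h(x)\leq\theta$. For $\alpha\leq\theta+1$, the set $\{x:h(x)\geq\alpha\}$ equals $K_i^\alpha$ and is closed.

Put $Z_\alpha=K^\alpha_{-i}$ for $\alpha\leq\theta$. Since $x\in K_i^{h(x)}\setminus U_i^{h(x)}$, there is $d(x)\in G_i$ with $d(x)\gg_{Z_{h(x)}}x$. We have obtained an exhaustion for player $i$. This contradicts Lemma \ref{lem:acyclic} in case (A) and Lemma \ref{lem:convex} in case (B).

\smallskip
2) Since the sequence decreases, $K^{\alpha+1}=K^\alpha$ for some $\alpha$. Write $K=K^\alpha$ and $U=(U_i^\alpha)_{i\in I}$. Then $\cl U_i=K_i\neq\emptyset$ for every $i$, so $U$ is nonempty.

Suppose that $x\in U_i$, $y\in G_i$ and $y\succ_U x$. By Lemma \ref{lem:box}, every separately open set which meets $K_{-i}$ contains a point $z\in U_{-i}\subseteq K_{-i}$. At this point $y>_z x$. Hence $y\gg_{K_{-i}}x$, contrary to $x\in U_i$. So $U$ is self-supporting, and by Lemma \ref{lem:self} it is contained in every reduction.
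\end{proof}

The following theorem extends \cite[Theorem 14]{P1}.

\begin{theorem}\label{th:main}
Let $G=(G_i,P_i)_{i\in I}$ be a qualitative game such that, for each $i\in I$:
\begin{itemize}
\item[i)] $G_i$ is a nonempty compact space;
\item[ii)] $P_i$ is irreflexive and has property $T$;
\item[iii)] $P_i$ has separately open lower sections.
\end{itemize}
Then:
\begin{itemize}
\item[a)] $G$ has exactly one maximal reduction, namely $M=R^\infty$. It is nonempty and is the largest self-supporting paring.
\item[b)] If $G\to^*H$, every strategy of player $i$ which is dominated on $H$ has a dominator in $H_i$. So the elimination sequences, and the fast sequence, are the same whether the dominators are taken from the initial or from the current game.
\item[c)] If, in addition, every $P_i$ has open lower sections, then $M=R^\omega$, every $M_i$ is compact, and the restriction of $P_i$ to $\prod_{j\in I}M_j$ has open lower sections.
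\end{itemize}
\end{theorem}

\begin{proof}
a) By ii), every $P_i$ is acyclic. By Theorem \ref{th:nonempty}, the maximal reduction $R^\infty$ is nonempty. By Proposition \ref{prop:unique}, it is self-supporting and is the only maximal reduction. By Lemma \ref{lem:self}, it contains every self-supporting paring.

b) This follows from Lemma \ref{lem:CD}.

c) We use the compactness argument of \cite{DS,P1}. Let $t$ be finite and suppose that all the sets $R_j^t$ are closed. Then $R^t_{-i}$ is compact and nonempty. By the tube lemma, the set
\[
\{x\in G_i:y\succ_{R^t}x\}=\{x\in G_i:\{x\}\times R^t_{-i}\subseteq P_i^{-1}(y)\}
\]
is open for every $y$. Hence $R_i^{t+1}$ is closed. By induction, all $R_i^t$ with $t$ finite are closed, and so $R_i^\omega$ is closed and compact.

Suppose that $y\succ_{R^\omega}x$. The open set $\{z:y>_z x\}$ contains $R^\omega_{-i}=\bigcap_{t<\omega}R^t_{-i}$. By compactness, it contains $R^t_{-i}$ for some finite $t$, and then $x\notin R_i^{t+1}$. Thus $R^{\omega+1}=R^\omega$, that is, $M=R^\omega$. The last assertion follows by restricting the open sets $P_i^{-1}(y)$.
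\end{proof}

By Remark \ref{rem:pair}, the games of \cite[Theorem 14]{P1} satisfy i)--iii) and the additional hypothesis of c), for any set of players. All the conclusions of that theorem therefore hold without a linear structure, a separation axiom or convex values. Example \ref{ex:long} shows that the additional hypothesis cannot be dropped from c).

For strategic games, we obtain the following extension of the nonemptiness result in \cite[Theorem 1]{DS}.

\begin{corollary}\label{cor:payoff}
Let $(G_i,u_i)_{i\in I}$ be a strategic game with finitely many players and nonempty compact strategy sets. Suppose that each $u_i$ is upper semicontinuous in the strategy of player $i$ and continuous in the strategy of each other player, the remaining strategies being held fixed. Then the game has a unique maximal reduction, possibly reached after transfinitely many rounds, and this reduction is nonempty.
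\end{corollary}

\begin{proof}
Apply Remark \ref{rem:payoff} and Theorem \ref{th:main}.
\end{proof}

\subsection{MAXIMAL ELEMENTS FOR QUALITATIVE GAMES}

A \emph{maximal element} of a paring $H$ is a profile $x\in\prod_{i\in I}H_i$ such that $P_i(x)\cap H_i=\emptyset$ for all $i$. In a strategic game, these are the Nash equilibria. Preservation results for them appear in \cite{DS,P1}, and the same reasoning applies to transfinite reductions.

\begin{proposition}
Let $G$ be compact and let every $P_i$ be irreflexive with property $T$. If $G\to^*H$, then $G$ and $H$ have the same maximal elements.
\end{proposition}

\begin{proof}
A maximal element of $G$ forms a self-supporting paring with one profile. By Lemma \ref{lem:self} it belongs to $H$, and it is a maximal element there.

Conversely, let $x$ be a maximal element of $H$ and suppose that $P_i(x)\neq\emptyset$. Apply Lemma \ref{lem:CD}(C) to the paring $(\{x_j\})_{j\in I}$. It gives $y^*\in P_i(x)$ with $P_i(y^*,x_{-i})=\emptyset$. The profile $x_{-i}$ is present at every stage leading to $H$, so $y^*$ is never removed. Hence $y^*\in P_i(x)\cap H_i$, a contradiction.
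\end{proof}

The set of maximal elements may nevertheless be empty under either alternative of Theorem \ref{th:nonempty}.

\begin{example}\label{ex:noNE}
Let both players choose from the one-point compactification $\{0,1,2,\dots\}\cup\{\infty\}$ of the nonnegative integers. Put $u(0,z)=1$ for all $z$, $u(z+1,z)=2^{z+2}$ for finite $z$, and $u=0$ elsewhere. This function is separately continuous. The strategy $\infty$ is dominated by $0$, and no other strategy is ever removed.

There is no Nash equilibrium, even in mixed strategies, where we require every strategy used with positive probability to be a best reply. Indeed, $\infty$ cannot be used. Let $m$ be the least strategy used by either player. If $m\geq1$, it earns $0$ and is not a best reply. If $m=0$, the opponent gives each finite $z$ a probability of at most $2^{-z-2}$, and these numbers sum to only $1/2$.

Moreover, no choice of compact topologies makes all the lower sections open, so the theorems of \cite{DS,P1} on nonemptiness cannot be applied after a change of topology. To see this, let $B^0$ be the whole strategy set and let $B^{t+1}$ be the set of best replies to points of $B^t$. Open lower sections would make the best reply graphs closed, and compactness would then make every $B^t$ closed. But the nested nonempty sets $B^{t+1}=\{t,t+1,\dots\}$ have an empty intersection.
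\end{example}

\begin{example}
Let $G_1=G_2=[0,1]$. Put $g(x)=1-4x_1x_2/(x_1^2+x_2^2)$ for $x\neq(0,0)$ and $g(0,0)=1$. Define
\[
P_1(x)=\{y:(y-x_1)g(x)>0\},\qquad P_2(x)=\{y:(y-x_2)(x_1-x_2)>0\}.
\]
Since $g$ is separately continuous, the lower sections are separately open. Neither correspondence is acyclic, but both players satisfy (B), so every reduction is nonempty. There is no maximal element, because $P_2(x)=\emptyset$ forces $x_1=x_2$, while $P_1(0,0)=(0,1]$ and $P_1(t,t)=[0,t)$ for $t>0$.
\end{example}

\section{CONCLUDING REMARKS}

In the theorems of Dufwenberg and Stegeman \cite{DS} and Patriche \cite{P1}, joint continuity yields a maximal reduction which is nonempty, compact and reached within $\omega$ rounds. For compact games with irreflexive preferences and property $T$, we have shown that nonemptiness and uniqueness persist when the lower sections are only separately open, whereas the other two properties can fail. For nonemptiness, property $T$ can be replaced, player by player, by acyclicity or by the finite-dimensional convexity condition (B). The proof of Lemma \ref{lem:convex} relies on the finiteness of the dimension. We do not know whether Theorem \ref{th:nonempty} remains true when (B) is extended to compact convex sets of infinite dimension.

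\end{document}
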